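\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{Note}{Note}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Estimation of Tsallis entropy for several exponential populations under many loss functions at once}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ exponential populations with a common scale $\sigma$ and unknown locations, with $n\ge2$ observations from each. The best affine equivariant estimator (BAEE) of their joint Tsallis entropy is known to be inadmissible under quadratic loss. We determine when an improvement exists for several losses at once. For any family of scale invariant bowl-shaped losses of moderate growth, the equivariant estimators of $\sigma$ that no estimator improves form an explicit, possibly empty, interval. We decide its endpoints under a tightness condition, which every finite family satisfies. For all $k$, $n$ and $0<q<(n+1)/2$, this yields a necessary and sufficient condition for some estimator to have a stochastically smaller absolute error than the BAEE. Such an estimator exists for $1/3\le q\le 1-1/(3k)$, and never for $q\ge1$. For one or two populations and $q\le1-1/(3k)$, we give an explicit estimator that is at least as good as the BAEE in this sense and admits no further such improvement. The interval theorem also holds in the normal linear model. There the quadratic-loss BAEE of the variance is stochastically dominated exactly when at least three means are unknown.
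\end{abstract}

\section{Introduction}
Entropy measures the uncertainty of a probability distribution. For a density $p$ and an index $q>0$, the Tsallis entropy \cite{tsallis} is
\begin{equation}
S_q=\frac{1}{q-1}\left(1-\int p^q(x)\,dx\right),
\end{equation}
and its limit $S_1$ is the Shannon entropy. In a location-scale family it depends only on the scale. Estimating it is therefore a problem about a scale parameter with nuisance locations.

Stein \cite{stein} found that the best affine equivariant estimator (BAEE) of a normal variance is inadmissible. Brown \cite{brown68} extended this to a wide class of densities and losses, and Arnold \cite{arnold} and Zidek \cite{zidek} treated the exponential scale. Smooth improvements were obtained by Brewster and Zidek \cite{bz}, Strawderman \cite{straw} and Kubokawa \cite{kubokawa}. These methods were applied to the entropy of a normal distribution by Misra et al.\ \cite{misra}, and to that of several exponential populations by Patra et al.\ \cite{patra}. Recent work covers scale mixtures \cite{kourouklis} and ordered scales \cite{mondal}. Our starting point is the paper of Kumar, Dixit and Vijay \cite{kdv}. They derive the BAEE of the joint Tsallis entropy of $k$ exponential populations under quadratic loss, improve it, and close by remarking that other bowl-shaped losses can be treated in the same way.

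In this approach the loss is chosen first, and the improved estimator depends on it. A user seldom knows the loss, and often reports the entropy at several indices from one fitted model. Is there one estimator that is better for all the losses concerned? For mean vectors and classes of quadratic losses, this question was studied by Brown \cite{brown75} and Shinozaki \cite{shinozaki}. Hwang \cite{hwang} introduced \emph{universal domination}, which is domination under every nondecreasing function of the absolute error. Brown and Hwang \cite{bh} studied it for least squares, and Hwang and Peddada \cite{hp} under order restrictions. For a scale parameter with unknown locations, Stein's argument supplies sufficient conditions. We know of no earlier result giving the converse. The converse cannot be proved by finding one loss for which the equivariant estimator is admissible, because Stein's phenomenon occurs for every one of them.

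In this paper we prove that converse. Let $T$ be the sum of the deviations from the $k$ sample minima, so that $T/\sigma$ is gamma with shape $k(n-1)$. Let $\beta_L(\nu)$ be the best divisor, under the loss $L$, of a gamma statistic with shape $\nu$. For a finite family $\cL$ of losses as defined in Section~\ref{s:baee}, we show that no estimator improves on $T/b$ for all $L\in\cL$ if and only if
\begin{equation}\label{e:main}
\min_{L\in\cL}\beta_L(kn)\ \le\ b\ \le\ \max_{L\in\cL}\beta_L\bigl(k(n-1)\bigr).
\end{equation}
The competing estimators are arbitrary, and the losses need not be convex or continuous. The same holds for infinite families, with a tightness condition at the endpoints. For a single loss no $b>0$ satisfies \eqref{e:main}, which is the classical inadmissibility theorem. The result has the following consequences.
\begin{enumerate}
\item For $0<q<(n+1)/2$, it decides exactly when the BAEE of $S_q$ is universally dominated (Corollary~\ref{c:baee}).
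\item The maximum likelihood estimator of $\sigma$ cannot be improved for the quadratic losses of all these indices together, although it can be for each one (Corollary~\ref{c:spectrum}).
\item In Stein's original problem, the quadratic-loss BAEE of a normal variance is universally dominated if and only if there are at least three unknown means (Corollary~\ref{c:normal}).
\end{enumerate}
For $k\le2$ and $q\le1-1/(3k)$, the same method shows that a truncated, non-smooth estimator admits no universal improvement (Theorem~\ref{t:final}).

Section~\ref{s:baee} describes the models and the losses. Section~\ref{s:stein} gives the improved estimators, and Section~\ref{s:adm} proves the converse. Universal domination is treated in Section~\ref{s:univ}, and Section~\ref{s:concl} concludes.

\section{BAEE for the Tsallis Entropy and Families of Losses}\label{s:baee}
Let $X_i^1,\dots,X_i^n$, $i=1,\dots,k$, be independent samples from the densities $\sigma^{-1}e^{-(x-u_i)/\sigma}$, $x>u_i$, where $n\ge2$. The joint entropy of the populations is
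\begin{equation}
S_q=\frac{1-q^{-k}\sigma^{a}}{q-1},\qquad a=k(1-q),\qquad S_1=k(1+\log\sigma).
\end{equation}
Put $X_i=n\min_jX_i^j$, $\mu_i=nu_i$ and $T=\sum_{i,j}(X_i^j-X_i/n)$. Then $(X,T)$ is sufficient, $X$ and $T$ are independent, $T/\sigma$ is gamma with shape $m$, and $X$ has density proportional to
\begin{equation}\label{e:model}
\sigma^{-h}\exp\{-Q(x-\mu)/\sigma\},\qquad x,\mu\in\R^k .
\end{equation}
We treat two models of this form together.
\begin{enumerate}
\item[(E)] \emph{Exponential.} Here $m=k(n-1)$ and $h=k$. Also $Q(x)=\sum x_i$ if all $x_i>0$, and $Q(x)=\infty$ otherwise.
\item[(N)] \emph{Normal.} Here $\sigma$ is the variance, $2T$ is a residual sum of squares with $2m$ degrees of freedom, $h=k/2$ and $Q(x)=\|x\|^2/2$.
\end{enumerate}
Write $N=m+h$ and $S=T+Q(X)$. An estimator $\hat\sigma$ may be randomized and takes values in $[0,\infty]$. By sufficiency, it may be taken to depend on the data through $(X,T)$. The nonrandomized affine equivariant estimators with values in $(0,\infty)$ are $T/b$, $b>0$.

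Call a function of $x$ a \emph{$\sigma$-mixture} if it is the integral of \eqref{e:model} against a finite positive measure in $\mu$. We need two standard facts.

\begin{lemma}\label{l:model}
\begin{enumerate}
\item[(a)] If $\tau\ge\sigma$, then $\exp\{-Q(x-\mu^0)/\tau\}$ is a $\sigma$-mixture. In model (E) the mixing measure is carried by $\{\mu\ge\mu^0\}$.
\item[(b)] On $(0,\infty)$, the density of $Q(X)$ is $y^{h-1}e^{-y/\sigma}$ times a nondecreasing function of $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In model (N), let $\mu-\mu^0$ be centred normal with covariance $(\tau-\sigma)I$. In model (E), let its coordinates be independent, equal to $0$ with probability $\sigma/\tau$ and otherwise exponential with mean $\tau$. The Laplace transform of $X_i-\mu_i^0$ is then
\[
\frac1{1+\sigma t}\left(\frac\sigma\tau+\frac{1-\sigma/\tau}{1+\tau t}\right)=\frac1{1+\tau t}.
\]
(b) In model (N) this is the monotone likelihood ratio of the noncentral chi-square law. In model (E) the factor is proportional to $(1-\eta/y)^{k-1}\ind\{y>\eta\}$, where $\eta=\sum\max(\mu_i,0)$.
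\end{proof}

A \emph{loss} is a function $L(y)\ge0$ of $y=\log(\hat\sigma/\sigma)$ with the following properties. It is nonincreasing on $(-\infty,0]$, nondecreasing on $[0,\infty)$, and not constant on either half-line. It is continuous at $0$, with $L(0)=0$. It has \emph{moderate growth}: $L(y)\le C(e^{Cy}+e^{-m_0y})$ for some $C$ and some $m_0<m$. We define $L(\pm\infty)$ as limits. The Stieltjes measure $dL(z)$ has the sign of $z$, a fact used throughout.

A set of losses is \emph{tight} if there are $K<\infty$ and $m'\in[0,m)$ such that each member, after multiplication by a positive constant, satisfies
\begin{equation}\label{e:tight}
\int_{[-K,K]}|z|\,|dL|(z)\ge1,\qquad \int|z|\min(e^{m'z},e^{-Kz})\,|dL|(z)\le K .
\end{equation}
Every finite set is tight. So is every set whose measures $dL$ are carried by one bounded interval.

Let $\cL$ be a nonempty family of losses. One estimator \emph{$\cL$-dominates} another if its risk is nowhere larger for every $L\in\cL$, and is smaller for some loss and some parameter. An estimator that is not $\cL$-dominated is \emph{$\cL$-admissible}.

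For $\nu\ge m$ and $\beta>0$, define
\begin{equation}
I_L(\nu,\beta)=\int e^{\nu z-\beta(e^z-1)}\,dL(z),\qquad
\beta_L(\nu)=\inf\{\beta>0:I_L(\nu,\beta)\le0\}.
\end{equation}

\begin{lemma}\label{l:beta}
The number $\beta_L(\nu)$ is finite, and $I_L(\nu,\beta)$ has the sign of $\beta_L(\nu)-\beta$. If $G$ is gamma with shape $\nu$, then $EL(\log(G/\beta))$ is strictly decreasing in $\beta$ for $\beta\le\beta_L(\nu)$ and strictly increasing for $\beta\ge\beta_L(\nu)$. Also $\beta_L(N)>\beta_L(m)$ whenever $\beta_L(m)>0$.
\end{lemma}
\begin{proof}
The measures $z\,dL(z)$ and $(e^z-1)\,dL(z)$ are positive and nonzero. Hence $I_L$ is strictly increasing in $\nu$ and strictly decreasing in $\beta$. It tends to $-\infty$ as $\beta\to\infty$. If $G$ has density $f$, Fubini's theorem gives
\begin{equation}\label{e:deriv}
\frac{d}{d\log\beta}\,EL\bigl(\log(G/\beta)\bigr)=-\int\beta e^zf(\beta e^z)\,dL(z).
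\end{equation}
For the gamma density this is a negative multiple of $I_L(\nu,\beta)$.
\end{proof}

Up to a constant, the quadratic loss of \cite{kdv} is $L^{(a)}(y)=\{(e^{ay}-1)/a\}^2$, and we put $L^{(0)}(y)=y^2$. It has moderate growth when $m+2a>0$, which in model (E) means $q<(n+1)/2$. Its best divisor is
\begin{equation}\label{e:betaa}
\beta^{(a)}(\nu)=\left\{\frac{\Gamma(\nu+2a)}{\Gamma(\nu+a)}\right\}^{1/a}=\exp\int_1^2\Psi(\nu+at)\,dt,
\end{equation}
where $\Psi$ is the digamma function. The last expression covers $a=0$ and is strictly increasing in $a$. From now on, the BAEE of $S_q$ means the BAEE for this loss. It is obtained by substituting $T/b_0$ for $\sigma$, where $b_0=\beta^{(a)}(m)$.

\section{A Stein-type Estimate Improved for a Whole Family}\label{s:stein}
For a family $\cL$, put
\begin{equation}
\underline b=\inf_{L\in\cL}\beta_L(N),\qquad \overline b=\sup_{L\in\cL}\beta_L(m).
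\end{equation}
The next theorem is Stein's argument \cite{stein} with the most cautious truncation point in the family.

\begin{theorem}\label{t:stein}
Consider model (E) or (N). If $b<\underline b$, then $\min(T/b,\,S/\underline b)$ $\cL$-dominates $T/b$. If $b>\overline b$, then $T/b'$ $\cL$-dominates $T/b$ for every $b'\in(\overline b,b)$.
\end{theorem}
\begin{proof}
The second statement follows from Lemma~\ref{l:beta}. For the first, take $\sigma=1$. The two estimators agree when $Q(X)=\infty$, so we condition on a finite value of $W=Q(X)/T$. By Lemma~\ref{l:model}(b), the conditional density of $S$ is $y^{N-1}e^{-y}\ell(y)$ with $\ell\ge0$ nondecreasing. As in \eqref{e:deriv}, the conditional risk of $S/\beta$ has derivative
\[
-\beta^Ne^{-\beta}\int e^{Nz-\beta(e^z-1)}\ell(\beta e^z)\,dL(z)\le-\beta^Ne^{-\beta}\ell(\beta)I_L(N,\beta)
\]
with respect to $\log\beta$. This is nonpositive for $\beta\le\underline b$. The two estimators are $S/\beta$ with $\beta=b(1+W)$ and with $\beta=\max\{b(1+W),\underline b\}$, so the truncation never increases the risk. At $\mu=0$ the function $\ell$ is a positive constant and $P\{b(1+W)<\underline b\}>0$, so the gain is strict.
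\end{proof}

\begin{Note}
For $\cL=\{L^{(a)}\}$ and $b=b_0$, this is the Stein-type estimator of \cite{kdv}.
\end{Note}

\section{Equivariant Estimates That Cannot Be Improved}\label{s:adm}
We now turn to the case in which both devices of Theorem~\ref{t:stein} fail. We use Blyth's method \cite{blyth}, with a prior on the loss as well as on the parameter. One loss governs small values of $\sigma$, another governs large values, and the transition is arranged so that their first-order effects cancel exactly.

The first lemma avoids any use of convexity. In the spirit of Karlin and Rubin \cite{kr}, it treats an estimator as a family of one-sided tests. Call $p(x,s)\ge0$ a \emph{weight} if it is integrable on $\R^k\times\R$ and $p(\cdot,s)$ is an $e^s$-mixture for every $s$. Let $\sigma^*$ be a nonrandomized estimator such that
\begin{equation}\label{e:B}
\sigma^*>e^\alpha\iff T>B(X,\alpha)e^\alpha\quad(\alpha\in\R),\qquad 0<b\le B\le b'<\infty .
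\end{equation}
Let $\hat\sigma$ be any other estimator. Let $\phi(x,\alpha,g)$ be the probability that $e^\alpha$ lies between $\sigma^*$ and $\hat\sigma$, given $X=x$ and $T=ge^\alpha$. With $\gamma$ the gamma density of shape $m$, put
\[
\Phi(x,\alpha)=\int_0^\infty\phi(x,\alpha,g)\min\{|g-B(x,\alpha)|,1\}\,\gamma(g)\,dg .
\]
This function involves neither losses nor weights. If it vanishes almost everywhere on $O\times\R$, then $\hat\sigma=\sigma^*$ almost surely on $\{X\in O\}$.

\begin{lemma}\label{l:regret}
Suppose that the risk of $\hat\sigma$ is nowhere larger than that of $\sigma^*$ under the losses $L_1$ and $L_2$. For weights $p_1,p_2$ and $K>0$, define
\begin{align*}
A(x,\alpha)&=\sum_{i=1}^2\int e^{mz-B(x,\alpha)(e^z-1)}\,p_i(x,\alpha-z)\,dL_i(z),\\
V(x,\alpha)&=\sum_{i=1}^2\int_{[-K,K]}|z|\,p_i(x,\alpha-z)\,|dL_i|(z).
\end{align*}
Then, with $C$ depending only on $m,b,b'$ and $K$,
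\begin{equation}\label{e:regret}
\iint V\Phi\,dx\,d\alpha\le C\iint|A|\min(1,|A|/V)\,dx\,d\alpha .
\end{equation}
\end{lemma}
\begin{proof}
We may assume that the right side is finite. Let $t=\log T$, $s=\log\sigma$ and $\kappa(y)=e^y\gamma(e^y)$, so that $t$ has density $\kappa(t-s)$. Put
\[
H_{x,t}(\alpha)=\sum_i\int L_i(\alpha-s)\kappa(t-s)p_i(x,s)\,ds .
\]
Since $T/b'\le\sigma^*\le T/b$, the risks of $\sigma^*$ are bounded. Integrate the two risk inequalities against the mixing measures and then over $s$. This gives
\begin{equation}\label{e:bayes}
\iint E\bigl[H_{x,t}(\log\hat\sigma)-H_{x,t}(\log\sigma^*)\bigr]\,dt\,dx\le0,
\end{equation}
where $E$ refers to the randomization. By Fubini's theorem, for almost every $(x,t)$ the function $H_{x,t}$ is locally absolutely continuous, and
\[
H_{x,t}'(\alpha)=g\gamma(g)F(g),\qquad g=e^{t-\alpha},\qquad
F(g)=\sum_i\int e^{mz-g(e^z-1)}p_i(x,\alpha-z)\,dL_i(z).
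\]
The values of $H_{x,t}$ at $\pm\infty$ are its limits, by monotone and dominated convergence.

Now $F$ is nonincreasing, $F(B)=A$, and $-F'\ge cV$ on $(0,b'+1]$ for a constant $c=c(m,b',K)>0$. Hence, with $\Delta=\min(|g-B|,1)$,
\begin{equation}\label{e:sign}
\operatorname{sgn}(B-g)F(g)\ge cV\Delta-|A|\ge\tfrac c2V\Delta-\bigl(|A|-\tfrac c2V\Delta\bigr)_+ .
\end{equation}
Since $\gamma$ is bounded near $[b,b']$,
\[
\int\bigl(|A|-\tfrac c2V\Delta\bigr)_+\gamma(g)\,dg\le C|A|\min(1,|A|/V).
\]
So the negative term in \eqref{e:sign} is integrable, and the order of integration may be changed. Write the difference in \eqref{e:bayes} as an integral of $H'_{x,t}$, use \eqref{e:B}, and substitute $g$ for $t$. We obtain
\[
\iiint\phi(x,\alpha,g)\operatorname{sgn}(B-g)F(g)\,\gamma(g)\,dg\,dx\,d\alpha\le0 .
\]
Together with \eqref{e:sign} and $0\le\phi\le1$, this proves \eqref{e:regret}.
\end{proof}

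\begin{theorem}\label{t:adm}
Consider model (E) or (N), and let $b>0$. Suppose that $\cL$ contains tight sequences $(L_{1,j})$ and $(L_{2,j})$, possibly constant, such that
\[
\limsup_j\beta_{L_{2,j}}(N)\le b\le\liminf_j\beta_{L_{1,j}}(m).
\]
If the risk of $\hat\sigma$ is nowhere larger than that of $T/b$ for every $L\in\cL$, then $\hat\sigma=T/b$ almost surely.
\end{theorem}
\begin{proof}
Normalize both sequences so that \eqref{e:tight} holds with common $K$ and $m'$. Let $R$ be large and put $\eps=e^{-2hR}$. The positive constants $c$ and $C$ below do not depend on $R$.

\emph{Step 1: two losses.} By \eqref{e:tight}, all members of the sequences satisfy
\[
c\le\partial_\nu I_L\le C,\qquad|\partial_\beta I_L|\le C\qquad(m\le\nu\le N,\ \ b/2\le\beta\le2b).
\]
If some $L_{1,j}$ has $\beta_{L_{1,j}}(m)\ge b$, replace the first sequence by that single loss. Otherwise $\beta_{L_{1,j}}(m)\to b$, and so $I_{L_{1,j}}(m,b)\to0$. Treat the second sequence in the corresponding way. For each $R$ we can then choose members $L_1,L_2$ with
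\begin{equation}\label{e:choice}
I_{L_1}(m+\eps,b)\ge0\ge I_{L_2}(N-\eps,b),\qquad|I_{L_i}(m,b)|\le C .
\end{equation}
Put $\psi_i(dz)=e^{mz-b(e^z-1)}dL_i(z)$ and $|\psi|=|\psi_1|+|\psi_2|$. For large $R$, \eqref{e:tight} gives
\begin{equation}\label{e:moment}
\int|z|(1+z_+)\,e^{hz_++2\eps|z|}\,|\psi|(dz)\le C .
\end{equation}

\emph{Step 2: cancellation.} Define
\[
u(s)=\frac1{e^{\eps s}+e^{(h-\eps)s}},\qquad w_1=-\psi_2*u,\qquad w_2=\psi_1*u,
\]
where $(\psi*u)(s)=\int u(s-z)\,\psi(dz)$. The function $-u'/u$ increases from $\eps$ to $h-\eps$. The ratio $U_s(z)=u(s-z)/u(s)$ therefore satisfies
\begin{equation}\label{e:ratio}
U_s(z)\le e^{hz_+},\qquad |U_s(z)-1|\le h|z|e^{hz_+},
\end{equation}
and both $U_s(z)-e^{\eps z}$ and $e^{(h-\eps)z}-U_s(z)$ have the sign of $z$. From \eqref{e:choice},
\[
\frac{w_2(s)}{u(s)}\ge\int|U_s(z)-e^{\eps z}|\,|\psi_1|(dz),\qquad
\frac{w_1(s)}{u(s)}\ge\int|e^{(h-\eps)z}-U_s(z)|\,|\psi_2|(dz).
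\]
For $|z|\le K$, the first integrand is at least $c|z|$ when $s\ge-K$, and the second is at least $c|z|$ when $s\le K$. Using also \eqref{e:choice}--\eqref{e:ratio} for the upper bound, we get
\begin{equation}\label{e:w}
0\le w_i\le Cu,\qquad w_2\ge cu\ \text{ on }[-K,\infty),\qquad w_1\ge cu\ \text{ on }(-\infty,K].
\end{equation}
The double convolutions converge absolutely by \eqref{e:ratio}, and convolution is commutative. Hence
\begin{equation}\label{e:cancel}
\psi_1*w_1+\psi_2*w_2=0 .
\end{equation}

\emph{Step 3: the weights.} Fix $\mu^0\in\R^k$ and put $p_i(x,s)=w_i(s)\zeta(s)\xi(x,s)$, where
\[
\zeta(s)=\min(1,e^{2\eps s}),\qquad
\xi(x,s)=\frac1R\int_0^R\ind\{v>s\}\exp\{-Q(x-\mu^0)e^{-v}\}\,dv .
\]
By Lemma~\ref{l:model}(a), $\xi(\cdot,s)$ is an $e^s$-mixture. Write $P(x,\alpha)=u(\alpha)\zeta(\alpha)\xi(x,\alpha)$. The integral of $\exp\{-Q(x)e^{-v}\}$ over $x$ is a constant multiple of $e^{hv}$, so
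\begin{equation}\label{e:mass}
\iint P\le Ce^{hR}/\eps,\qquad\iint_{\alpha>0}P\le Ce^{hR}.
\end{equation}
In particular $p_1$ and $p_2$ are weights. We apply Lemma~\ref{l:regret} with $B\equiv b$. Subtract $\zeta(\alpha)\xi(x,\alpha)$ times \eqref{e:cancel} from $A$, and use $|\zeta(\alpha-z)-\zeta(\alpha)|\le2\eps|z|e^{2\eps|z|}\zeta(\alpha)$. This gives
\begin{equation}\label{e:A}
|A|\le C(A_1+\eps P),\qquad
A_1(x,\alpha)=\int(u\zeta)(\alpha-z)\,|\xi(x,\alpha-z)-\xi(x,\alpha)|\,|\psi|(dz).
\end{equation}

\emph{Step 4: estimates.} The function $\xi(x,\cdot)$ is nonincreasing, concave on $(-\infty,R]$, and zero on $[R,\infty)$. Thus, for $\alpha<R$ and all $z$,
\[
|\xi(x,\alpha-z)-\xi(x,\alpha)|\le|z|\,\xi(x,\alpha)/(R-\alpha).
\]
With \eqref{e:tight}, \eqref{e:moment} and \eqref{e:w}, this shows that
\begin{equation}\label{e:local}
V\ge cP,\qquad A_1\le CP/\sqrt R\qquad\text{for }\alpha\le R-\sqrt R .
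\end{equation}
Next,
\[
\int|\xi(x,\alpha-z)-\xi(x,\alpha)|\,dx=\frac CR\int_0^R\ind\{v\text{ lies between }\alpha-z\text{ and }\alpha\}\,e^{hv}\,dv .
\]
For such $v$ we have $\alpha-z\ge v-z_+$, and hence $e^{hv}u(\alpha-z)\le e^{\eps R}e^{hz_+}\le2e^{hz_+}$. For given $v$ and $z$, the variable $\alpha$ ranges over an interval of length $|z|$. Moreover $\alpha>R-\sqrt R$ forces $v>R-\sqrt R-z_+$. Therefore \eqref{e:moment} yields
\begin{equation}\label{e:A1}
\iint A_1\le C,\qquad\iint_{\alpha>R-\sqrt R}A_1\le C/\sqrt R .
\end{equation}

For $\alpha\le R-\sqrt R$, bound the integrand on the right of \eqref{e:regret} by $A^2/V$. By \eqref{e:A} and \eqref{e:local}, this is at most $C(A_1/\sqrt R+\eps^2P)$. For larger $\alpha$, bound it by $|A|$. Then \eqref{e:mass} and \eqref{e:A1} give
\[
\iint_{\alpha\le R-\sqrt R}P\,\Phi\,dx\,d\alpha\le C\bigl(R^{-1/2}+\eps e^{hR}\bigr)\longrightarrow0\qquad(R\to\infty).
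\]
Wherever $Q(x-\mu^0)<\infty$, we have $P(x,\alpha)\to1/(1+e^{h\alpha})$. By Fatou's lemma, $\Phi=0$ almost everywhere on that set. Since $\mu^0$ is arbitrary, the proof is complete.
\end{proof}

\begin{Note}\label{n:positive}
In model (E) with $\mu^0=0$, the proof uses the risk inequalities only at $\mu\ge0$, and gives $\hat\sigma=T/b$ on the positive orthant.
\end{Note}

Theorems~\ref{t:stein} and \ref{t:adm} together give the classification announced in \eqref{e:main}.

\begin{theorem}\label{t:main}
In models (E) and (N), for any family $\cL$, the estimator $T/b$ is $\cL$-admissible if $\underline b<b<\overline b$, and is not $\cL$-admissible if $b<\underline b$ or $b>\overline b$. If $\cL$ is tight, and in particular if it is finite, then $T/b$ is $\cL$-admissible if and only if $\underline b\le b\le\overline b$.
\end{theorem}

Thus, for a finite family, a common improvement on $T/b$ exists as soon as one exists for every pair of its losses.

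\begin{example}
Let $\cL$ consist of the quadratic loss $(e^y-1)^2$ and the entropy loss $e^y-y-1$. Their best divisors are $\nu+1$ and $\nu$, so $T/b$ is $\cL$-admissible exactly when $N\le b\le m+1$. For one normal sample of size $n$, no estimator of the variance improves on $\sum(x_i-\bar x)^2/c$ under both losses if $n\le c\le n+1$. For every other $c>0$, some estimator does.
\end{example}

The next corollary concerns a single fitted scale from which the entropy is computed at several indices.

\begin{corollary}\label{c:spectrum}
In model (E), let $\cL$ consist of the losses $L^{(k(1-q))}$ with $q$ in a given set.
\begin{enumerate}
\item[(a)] Let the set be $[q_1,q_2]\subset(0,(n+1)/2)$. Then $T/b$ is $\cL$-admissible if and only if
\[
\beta^{(k(1-q_2))}(kn)\le b\le\beta^{(k(1-q_1))}\bigl(k(n-1)\bigr).
\]
For all large $n$, such $b$ exist if $q_2-q_1>2/3$, and do not exist if $q_2-q_1<2/3$.
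\item[(b)] Let the set be $(0,(n+1)/2)$. Then the maximum likelihood estimator $T/(kn)$ is $\cL$-admissible.
\end{enumerate}
\end{corollary}
\begin{proof}
The losses $L^{(a)}$ are tight as $a$ ranges over a compact subset of $(-m/2,\infty)$. Part (a) follows from Theorem~\ref{t:main}, the monotonicity of \eqref{e:betaa}, and the expansion
\begin{equation}\label{e:expand}
\beta^{(a)}(\nu)=\nu+\tfrac12(3a-1)+O(1/\nu).
\end{equation}
For (b), we have $\beta^{(0)}(N)=e^{\Psi(N)}<N$. As $q\to0$, the divisor $\beta^{(a)}(m)$ tends to $\{N(N+1)\cdots(N+k-1)\}^{1/k}\ge N$. So Theorem~\ref{t:adm} applies with $b=N$.
\end{proof}

\section{Improvement under All Symmetric Losses}\label{s:univ}
Following Hwang \cite{hwang}, an estimator $\hat S$ \emph{universally dominates} $\hat S_0$ if
\[
P\bigl(|\hat S-S_q|>r\bigr)\le P\bigl(|\hat S_0-S_q|>r\bigr)
\]
for all $r>0$ and all parameters, with strict inequality somewhere. Its risk is then no larger under every nondecreasing function of the absolute error. An estimator that is not universally dominated is \emph{universally admissible}.

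Since $S_q$ is an affine function of $\sigma^a$, we may estimate $\sigma^a$ instead. For $a=0$, the $a$-th power is read as the logarithm. For $a\ne0$, replacing a negative estimate by $0$ never increases the error, so it suffices to consider competitors $\hat\sigma^a$ with $\hat\sigma\in[0,\infty]$. The relevant functions of $y$ are
\[
L_r(y)=\ind\{|e^{ay}-1|>r\}\quad(a\ne0),\qquad L_r(y)=\ind\{|y|>r\}\quad(a=0).
\]
For $a\ne0$ and $r\ge1$ they are monotone. In all other cases $L_r$ is a loss, and $dL_r=\delta_{y_+}-\delta_{y_-}$ with $y_-<0<y_+$. Solving $I_{L_r}=0$ gives
\begin{equation}\label{e:logmean}
\beta_{L_r}(\nu)=\frac{\nu}{\Lambda_a(r)},\qquad\Lambda_a(r)=\frac{e^{y_+}-e^{y_-}}{y_+-y_-}.
\end{equation}
For $a>0$, define
\begin{equation}
\lambda(a)=\sup_{0<r<1}\Lambda_a(r)=\sup_{0<r<1}\ a\,\frac{(1+r)^{1/a}-(1-r)^{1/a}}{\log(1+r)-\log(1-r)} .
\end{equation}
Here $\Lambda_a(r)$ is the logarithmic mean of two numbers whose power mean of order $a$ is $1$, and $\Lambda_a(r)\to1$ as $r\to0$. The logarithmic mean lies between the geometric mean and the power mean of order $1/3$ (Lin \cite{lin}). Hence
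\[
\lambda(a)=1\quad\text{for }a\ge1/3,\qquad\Lambda_a\ge1\quad\text{for }a\le0 .
\]
For $0<a<1/3$ we have $1<\lambda(a)<\infty$, because $\Lambda_a(r)=1+(1-3a)r^2/(6a^2)+O(r^4)$ and $\Lambda_a(r)\to0$ as $r\to1$.

\begin{theorem}\label{t:univ}
Consider the estimator $(T/b)^a$ of $\sigma^a$ in model (E) or (N).
\begin{enumerate}
\item[(a)] For $a>0$, it is universally admissible if and only if $b\ge N/\lambda(a)$. Otherwise it is universally dominated by $\{\min(T/b,\ \lambda(a)S/N)\}^a$.
\item[(b)] For $a\le0$, it is universally admissible if and only if $b\le m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\cL$ consist of the non-monotone $L_r$. Every sequence of them with $r\to0$ is tight.

(a) By \eqref{e:logmean}, $\underline b=N/\lambda(a)$ and $\overline b=\infty$. The supremum $\lambda(a)$ is either attained or approached as $r\to0$. So Theorem~\ref{t:adm} applies whenever $b\ge\underline b$. If $b<\underline b$, Theorem~\ref{t:stein} covers $r<1$. For $r\ge1$ the function $L_r$ is nondecreasing, and the truncated estimator is at most $T/b$.

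(b) Now $\Lambda_a\ge1$ and $\Lambda_a$ is unbounded. Thus $\underline b=0$, while $\overline b=m$ is approached as $r\to0$. Theorem~\ref{t:adm} applies whenever $b\le m$. If $b>m$, take $T/b'$ with $m<b'<b$ in Theorem~\ref{t:stein}. This estimator exceeds $T/b$, so it is also no worse for the remaining functions $L_r$, which are nonincreasing.
\end{proof}

\begin{corollary}\label{c:baee}
Let $k\ge1$, $n\ge2$, $0<q<(n+1)/2$ and $a=k(1-q)$. The BAEE of $S_q$ is universally dominated if and only if
\begin{equation}\label{e:crit}
q<1\qquad\text{and}\qquad\lambda(a)\left\{\frac{\Gamma(k(n-1)+2a)}{\Gamma(k(n-1)+a)}\right\}^{1/a}<kn .
\end{equation}
This holds for every $n$ when $1/3\le q\le1-1/(3k)$. For fixed $k$ and $q$ and all large $n$, it holds if
\[
\frac13-\frac1{3k}<q\le1-\frac1{3k},
\]
and it fails if $q$ lies outside the closure of this interval.
\end{corollary}
\begin{proof}
For $q\ge1$, \eqref{e:betaa} gives $b_0\le e^{\Psi(m)}<m$, so Theorem~\ref{t:univ}(b) applies. For $q<1$, part (a) gives \eqref{e:crit}. If $1/3\le q\le1-1/(3k)$, then $\lambda(a)=1$ and $3a/2\le k$. Concavity of $\Psi$ then gives $b_0\le e^{\Psi(m+3a/2)}<m+3a/2\le kn$. The last statement follows from \eqref{e:expand} and from $\lambda(a)>1$ for $0<a<1/3$.
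\end{proof}

\begin{corollary}\label{c:normal}
In model (N), the BAEE $T/(m+1)$ of the variance is universally admissible for $k\le2$. For $k\ge3$ it is universally dominated by
\[
\min\left\{\frac{T}{m+1},\ \frac{T+\|X\|^2/2}{m+k/2}\right\}.
\]
The BAEE of the standard deviation is universally dominated for every $k\ge1$.
\end{corollary}
\begin{proof}
For the variance, $a=1$, and $m+1\ge N$ exactly when $k\le2$. For the standard deviation, $a=1/2$, and Jensen's inequality gives $b_0=\{\Gamma(m+1)/\Gamma(m+\frac12)\}^2<m+\frac12\le N$.
\end{proof}

\subsection{One and two populations}
Truncated estimators are usually regarded as a first step, to be followed by smoothing. We show that for one or two exponential populations no further universal improvement is possible. Let $J$ be the number of positive $X_i$, and put
\begin{equation}\label{e:dagger}
\sigma^\dagger=\min\left\{\frac Tb,\ \frac{T+\sum_i\max(X_i,0)}{m+J}\right\}.
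\end{equation}

\begin{theorem}\label{t:final}
In model (E), let $k\le2$, $0<q\le1-1/(3k)$ and $b=b_0$. The estimator of $S_q$ obtained by substituting $\sigma^\dagger$ for $\sigma$ is universally admissible. It universally dominates the BAEE if $b_0<kn$, and equals the BAEE otherwise.
\end{theorem}
\begin{proof}
Here $a\ge1/3$, so $\lambda(a)=1$. We first check that $b>m$. The function $f(\nu)=\log\{\beta^{(1/3)}(\nu)/\nu\}$ tends to $0$ as $\nu\to\infty$. By convexity of $1/x$,
\[
f(\nu+1)-f(\nu)=3\int_{\nu+1/3}^{\nu+2/3}\frac{dx}x-\int_\nu^{\nu+1}\frac{dx}x<0 .
\]
So $f>0$, and $b\ge\beta^{(1/3)}(m)>m$.

Given which coordinates of $X$ are positive, these coordinates follow model (E) with locations $\max(\mu_i,0)$. If $b\ge m+J$, then $\sigma^\dagger=T/b$. Otherwise Theorem~\ref{t:univ}(a) applies with $J$ in place of $k$ and the same $m$; its proof did not use the relation between $m$ and $k$. This gives the comparison with the BAEE.

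Now suppose that $\hat\sigma$ is nowhere worse than $\sigma^\dagger$ under every $L_r$. We must show that the two agree.

\emph{Step 1: the positive orthant.} We use only $\mu\ge0$. If $b\ge N$, Note~\ref{n:positive} gives the claim. So let $\theta=b-m>0$ and $\omega=N-b>0$, and note that $\theta+\omega=k$. On the positive orthant, $\sigma^\dagger$ satisfies \eqref{e:B} with
\[
B(x,\alpha)=b+\bigl(\omega-Q(x)e^{-\alpha}\bigr)_+ .
\]
In Lemma~\ref{l:regret}, take as first loss an $L_r$ with $r<1$ and $\beta_{L_r}(m)>b$. Define $\psi_1$ from it as in Section~\ref{s:adm}, and let $[-K,K]$ contain the support of $\psi_1$. Choose $\eta>0$ with $\int e^{-\eta z}\psi_1(dz)>0$, and put
\[
u(s)=\min(e^{\eta s},e^{-\theta s}),\qquad w_1=u'+\theta u=(\theta+\eta)e^{\eta s}\ind\{s<0\},\qquad w_2=\psi_1*u .
\]
Since $-u'/u\ge-\eta$, the sign argument used for \eqref{e:w} gives $cu\le w_2\le Cu$. Also
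\begin{equation}\label{e:cancel2}
w_2'+\theta w_2=\psi_1*w_1\quad\text{almost everywhere},
\end{equation}
and $w_2(s)$ is a multiple of $e^{-\theta s}$ for $s\ge K$.

Fix $x^0>0$ with $Q(x^0)\ge(\omega+2K)e^{2K}$. For $0<\eps\le1$, put $p_i=w_i\xi$, where now
\[
\xi(x,s)=\ind\{x>x^0\}\,\sup_{v\ge s}\exp\bigl\{-\omega v-Q(x)e^{-v}-\eps^2v^2/2\bigr\}.
\]
These are weights. Indeed, $\xi\le C_\eps Q(x)^{-k-1}$, so they are integrable. For $x>x^0$ we have $e^{Q(x)e^{-s}}\xi(x,s)=\varphi(Q(x))$, where $\varphi$ is a supremum of nondecreasing exponentials. So $\varphi$ is nonnegative, nondecreasing and convex. As $k\le2$, the function $D(x)=\varphi(\sum x_i)\ind\{x\ge x^0\}$ has nonnegative increments over all rectangles, and is the distribution function of a measure. Thus $\xi(\cdot,s)$ is an $e^s$-mixture, with mixing measure proportional to $\exp(-e^{-s}\sum\mu_i)\,dD(\mu)$.

The exponent in $\xi$ is concave in $v$, so for $x>x^0$,
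\begin{equation}\label{e:dxi}
\partial_s\log\xi(x,s)=-\bigl(\omega+\eps^2s-Q(x)e^{-s}\bigr)_+ .
\end{equation}
By the choice of $x^0$, this vanishes for $s\le2K$, and $B(x,\alpha)=b$ for $\alpha\le 2K$.

As second loss take $L_r/(y_+-y_-)$, and let $r\to0$ with $\eps$ fixed. Its contribution to $A$ is a difference quotient, which tends almost everywhere to $(m-B)p_2-\partial_sp_2$. Its contribution to $V$ tends to $p_2$. Moreover $|A|$ is bounded by the integrable function $C_\eps(1+|\alpha|)u(\alpha)Q(x)^{-k-1}\ind\{x>x^0\}$. Writing $A_0$ for the limit of $A$, we obtain from \eqref{e:regret}
\begin{equation}\label{e:limit}
\iint p_2\Phi\le C\iint_{x>x^0}A_0^2/p_2,
\end{equation}
with $C$ independent of $\eps$. For $\alpha\le K$, \eqref{e:cancel2} gives $A_0=0$. For $\alpha>K$ the first loss contributes nothing, and \eqref{e:dxi} gives
\[
A_0=p_2\Bigl[\bigl(\omega+\eps^2\alpha-Q(x)e^{-\alpha}\bigr)_+-\bigl(\omega-Q(x)e^{-\alpha}\bigr)_+\Bigr].
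\]
The bracket lies in $[0,\eps^2\alpha]$. Where it is nonzero, the supremum defining $\xi(x,\alpha)$ is attained at $v=\alpha$, so that
\[
p_2(x,\alpha)=C\exp\bigl\{-k\alpha-Q(x)e^{-\alpha}-\eps^2\alpha^2/2\bigr\}.
\]
Integrating first over $x$, we see that the right side of \eqref{e:limit} is at most
\[
C\int_0^\infty\eps^4\alpha^2e^{-\eps^2\alpha^2/2}\,d\alpha=C'\eps .
\]
Since $p_2$ increases as $\eps$ decreases, $\Phi=0$ almost everywhere on $\{x>x^0\}\times\R$. So $\hat\sigma=\sigma^\dagger$ on $\{X>x^0\}$. As $\sigma^\dagger$ is scale equivariant, the same conclusion holds for $\hat\sigma(cX,cT)/c$ for every $c>0$. Hence $\hat\sigma=\sigma^\dagger$ on the whole positive orthant.

The argument also applies when $T$ alone is observed and the estimator is $T/b$. One takes $\xi\equiv1$, and then $A_0=0$ almost everywhere by \eqref{e:cancel2}.

\emph{Step 2: the other orthants.} Consider the orthant whose positive coordinates form the set $\Pi$. By downward induction, assume that the estimators agree on every orthant whose set of positive coordinates strictly contains $\Pi$. Take $\mu_i\ge0$ for $i\in\Pi$. For $i\notin\Pi$, integrate the risk inequalities over $\mu_i$ against $\sigma\delta_{-M}$ plus Lebesgue measure on $(-M,0)$. The resulting density of $X_i$ is $0$ below $-M$ and $1$ on $(-M,0)$, whatever $\sigma$ is. Positive values of such an $X_i$ contribute nothing to the risk difference.

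These coordinates therefore act as an independent randomization in the model with $|\Pi|$ populations. Step 1 applies to that model, and letting $M\to\infty$ completes the induction.
\end{proof}

\begin{example}
Take one population and $0<q\le2/3$. Then $b_0<\beta^{(1)}(n-1)=n$. If all the observations are positive, $\sigma^\dagger$ is the smaller of $T/b_0$ and the sample mean; otherwise it is $T/b_0$. The resulting entropy estimator universally dominates the BAEE. No estimator, smooth or not, universally dominates it in turn.
\end{example}

\section{Concluding Remarks}\label{s:concl}
We have determined when the improvement of an equivariant scale or entropy estimator survives uncertainty about the loss, in the exponential and normal models. For every tight family of losses, and for the family of all symmetric losses, an improvement exists only when a change of constant or Stein's truncation already provides one. For the BAEE of the Tsallis entropy, the answer under all symmetric losses is \eqref{e:crit}. In particular, when $1\le q<(n+1)/2$, every estimator that improves on the BAEE under quadratic loss is worse at some parameter under some other symmetric loss.

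Two questions remain open. We have not decided an endpoint in Theorem~\ref{t:main} that is approached only by non-tight sequences of losses. Also, the mixture representation in Theorem~\ref{t:final} uses $k\le2$, and we do not know whether the truncated estimator is universally admissible for three or more populations or in the normal model.

\end{document}
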